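\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Alternating Koopman Operator Learning:\\ A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu, Ding, Chen and Yeung that alternating gradient descent for Koopman operator learning reaches stationarity at rate $O(1/T)$ with a constant learning rate and $O(1/\log T)$ with learning rate $1/(t+1)$. Both rates follow from one telescoping inequality, obtained by recording the loss halfway through each iteration. The proof uses no formula for the gradient and no estimate of the coupling between the two blocks of parameters. We also correct the explicit step-size bound of the original statement, and show by example that a correction is needed.
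\end{abstract}

\section{Introduction}

The Koopman operator \cite{koopman} describes a nonlinear dynamical system through its linear action on observables. Extended dynamic mode decomposition \cite{williams} fits this action to data on a fixed dictionary of functions, and later methods train the dictionary as well \cite{li,tabish}. The training problem is then nonconvex, and is often solved by updating the linear map and the dictionary in turn.

For a one-layer dictionary, Liu, Ding, Chen and Yeung \cite[Theorem 1]{liu} obtained the rates $O(1/T)$ and $O(1/\log T)$ for this alternating method. They write out the two partial gradients, estimate their differences term by term, and sum the descent inequality. The sum controls two partial gradients taken at different points, so one more step is needed to reach the gradient at an iterate. The shortest complete route we know in the literature is the general analysis of cyclic block descent; see Beck and Tetruashvili \cite{beck} and, for nonconvex losses, Cai et al.\ \cite[Section 3]{cai}. Besides smoothness within each block, it requires a Lipschitz condition across blocks, which must be verified for the loss at hand, and a lemma that uses this condition to compare the full gradient with the length of an iteration.

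Our proof needs neither of these two extra ingredients. Every iterate is the end of a step in one block and the start of a step in the other, and the decrease during a gradient step controls the gradient at \emph{both} ends of that step. The two steps adjacent to an iterate therefore control its whole gradient. Smoothness within the blocks comes from differentiating the residual twice along a line, which replaces the gradient calculations of \cite{liu}.

The descent inequality and its summation are classical \cite{nesterov}. The closest precedent for our use of two blocks is the case where one block is minimized exactly. Its partial gradient then vanishes, and rates depending on the constant of a single block are known \cite{beck,rouzban}. We replace this vanishing by the fact that a gradient step at most triples the gradient norm. For convex losses, gradient bounds for two-block descent are also given in \cite{kamri}.

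Section II sets up the problem, and Section III contains the entire proof. Section IV adds two consequences. Section V gives examples concerning the step size, and Section VI concludes.

\section{Koopman Operator Learning Problem}

Let $x_1,\dots,x_{N+1}\in\R^d$ be a trajectory of a system $x_{n+1}=f(x_n)$. A state $x$ is lifted to $\psi(\W x)\in\R^m$, where $\W\in\R^{m\times d}$ and the activation $\psi:\R\to\R$ acts entrywise. A matrix $\K\in\R^{m\times m}$ should advance the lifted state by one time step, so one minimizes
\begin{equation*}
\begin{aligned}
\F(\W,\K)&=\frac1{2N}\sum_{i=1}^N\|r_i\|^2,\\
r_i&=\psi(\W x_{i+1})-\K\psi(\W x_i).
\end{aligned}
\end{equation*}
Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

\section{Alternating Optimization Algorithm}

Algorithm \ref{alg} is the method of \cite{liu}. Put $\F_t=\F(\W^t,\K^t)$ and
\begin{align*}
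\E_t&=\|\nabla_\K\F(\W^t,\K^t)\|+\|\nabla_\W\F(\W^t,\K^t)\|,\\
\E_T^*&=\min_{0\le t\le T}\E_t .
\end{align*}
As in the analysis of \cite{liu}, convergence means that the gradient tends to zero, and a rate refers to its squared size at the best iterate so far.

\begin{algorithm}
\caption{Alternating Learning With a Tracker}\label{alg}
Choose any $\W^0$ and $\K^0$.\\
\For{$t=0,1,2,\dots$}{
$\K^{t+1}=\K^t-\eta_t\nabla_\K\F(\W^t,\K^t)$.\\
$\W^{t+1}=\W^t-\eta_t\nabla_\W\F(\W^t,\K^{t+1})$.\\
Keep as $(\W^*,\K^*)$ an iterate attaining $\E^*_{t+1}$.
}
\end{algorithm}

The assumptions are those of \cite{liu}.

\begin{assumption}\label{a1}
The activation $\psi$ is twice differentiable, and $\psi,\psi',\psi''$ are bounded.
\end{assumption}

\begin{assumption}\label{a2}
The iterates stay in a set of the form $\B=\{(\W,\K):\|\W\|\le U_\W,\ \|\K\|\le U_\K\}$.
\end{assumption}

Fix $h,h_1,h_2>0$ with $|\psi|<h$, $|\psi'|\le h_1$ and $|\psi''|\le h_2$ pointwise. For the logistic function, $\tanh$ and $\arctan$, one can take $h=\sup|\psi|$. On $\B$ we have
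\begin{equation}\label{eq:r}
\|r_i\|\le(1+U_\K)\sqrt m\,h,
\end{equation}
and hence $0\le\F\le R:=\frac12mh^2(1+U_\K)^2$.

Call $L>0$ a \emph{block constant} if, on $\B$, the map $\nabla_\K\F$ is $L$-Lipschitz in $\K$ for fixed $\W$, and $\nabla_\W\F$ is $L$-Lipschitz in $\W$ for fixed $\K$.

\begin{lemma}\label{l1}
Let $\rho_i=\max(\|x_i\|,\|x_{i+1}\|)$, $L_\K=mh^2$ and
\[
L_\W=(1+U_\K)^2\big(h_1^2+\sqrt m\,hh_2\big)\frac1N\sum_{i=1}^N\rho_i^2 .
\]
There is a block constant $L<\max(L_\K,L_\W)$.
\end{lemma}

\begin{proof}
Move one block along a line with direction $V$, $\|V\|=1$, and denote derivatives along the line by dots. Then
\[
\ddot\F=\frac1N\sum_{i=1}^N\big(\|\dot r_i\|^2+\langle r_i,\ddot r_i\rangle\big).
\]
If $\K$ moves, then $\dot r_i=-V\psi(\W x_i)$ and $\ddot r_i=0$, so $|\ddot\F|\le L_\K$. If $\W$ moves, then for $k=1,2$ the $k$th derivative of $\psi(\W x)$ has entries $\psi^{(k)}((\W x)_j)(Vx)_j^k$, and so has norm at most $h_k\|x\|^k$. Thus
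\[
\|\dot r_i\|\le(1+U_\K)h_1\rho_i,\qquad
\|\ddot r_i\|\le(1+U_\K)h_2\rho_i^2,
\]
and \eqref{eq:r} gives $|\ddot\F|\le L_\W$. The Hessian in each block is symmetric, so these bounds control its operator norm, and $\max(L_\K,L_\W)$ is a block constant. Finally, on $\B$ the arguments of $\psi$ lie in a compact interval. We may therefore decrease $h$ slightly, which decreases this maximum.
\end{proof}

The next lemma is the descent inequality, read at both ends of the step.

\begin{lemma}\label{l2}
Let $\nabla\phi$ be $L$-Lipschitz on the segment from $u$ to $v=u-\eta\nabla\phi(u)$, where $\eta,\delta>0$ and $\eta L\le2-\delta$. Then
\[
\phi(u)-\phi(v)\ge\frac{\delta\eta}{2}\|\nabla\phi(u)\|^2
\ge\frac{\delta\eta}{18}\|\nabla\phi(v)\|^2 .
\]
\end{lemma}

\begin{proof}
With $g=\nabla\phi(u)$, the left side equals
\[
\int_0^\eta\langle\nabla\phi(u-\tau g),g\rangle\,d\tau
\ge\|g\|^2\int_0^\eta(1-L\tau)\,d\tau,
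\]
which is at least $\frac{\delta\eta}2\|g\|^2$. Also $\|\nabla\phi(v)\|\le(1+\eta L)\|g\|\le3\|g\|$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $L$ be any block constant.

(1) If $\eta_t=\eta\in(0,2/L)$, then $\E_t\to0$ and
\[
(\E_T^*)^2\le\frac{20R}{\eta(2-\eta L)\,T}\qquad(T\ge1).
\]
By Lemma \ref{l1}, this covers every $0<\eta\le\min(2/L_\W,2/L_\K)$.

(2) If $\eta_t=1/(t+1)$ and $s=\lceil L\rceil$, then
\[
(\E_T^*)^2\le\frac{20R}{\log(T+2)-\log(s+1)}\qquad(T\ge s).
\]

In both cases, the distance from $(\W^*,\K^*)$ to the set of critical points of $\F$ tends to zero.
\end{theorem}

\begin{proof}
Suppose that $s\ge1$ and $\delta>0$ satisfy $\eta_{s-1}L\le2-\delta$. For $t\ge s$, consider the two gradient steps adjacent to the $t$th iterate,
\[
(\W^{t-1},\K^t)\longrightarrow(\W^t,\K^t)\longrightarrow(\W^t,\K^{t+1}).
\]
Both segments lie in $\B$, which is a product of balls. With $\Phi_t=\F(\W^{t-1},\K^t)$, the losses at the three points are $\Phi_t$, $\F_t$ and $\Phi_{t+1}$. Apply Lemma \ref{l2} at the end of the first step and at the start of the second. Since $\eta_{t-1}\ge\eta_t$,
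\begin{align}
\Phi_t-\Phi_{t+1}
&\ge\frac{\delta\eta_t}{2}\Big(\tfrac19\|\nabla_\W\F\|^2+\|\nabla_\K\F\|^2\Big)\nonumber\\
&\ge\frac{\delta\eta_t}{20}\,\E_t^2. \label{eq:key}
\end{align}
Here both gradients are taken at $(\W^t,\K^t)$, and the last step is the Cauchy--Schwarz inequality. As $0\le\Phi_t\le R$, summing gives
\begin{equation}\label{eq:sum}
(\E_T^*)^2\sum_{t=s}^T\eta_t\le\sum_{t=s}^T\eta_t\E_t^2\le\frac{20R}{\delta}.
\end{equation}

\textbf{(1) Constant learning rate.} Take $s=1$ and $\delta=2-\eta L$. Then \eqref{eq:sum} gives the stated bound and $\sum_t\E_t^2<\infty$.

\textbf{(2) Diminishing learning rate.} Take $s=\lceil L\rceil$ and $\delta=1$, and use $\sum_{t=s}^T\frac1{t+1}\ge\log\frac{T+2}{s+1}$.

In both cases $\E_T^*\to0$, so every accumulation point of the tracked pairs is critical. Compactness of $\B$ gives the last assertion.
\end{proof}

\begin{remark}
The quantity estimated in the proof in \cite{liu} is
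\[
D_t=\|\nabla_\K\F(\W^t,\K^t)\|^2+\|\nabla_\W\F(\W^t,\K^{t+1})\|^2 .
\]
Its running minimum obeys the same two rates. Indeed, Lemma \ref{l2}, read at the start of both steps of iteration $t\ge s$, gives
\begin{equation}\label{eq:D}
\F_t-\F_{t+1}\ge\tfrac12\delta\eta_tD_t ,
\end{equation}
and this is summed in the same way.
\end{remark}

\section{Further Consequences}

This section is not needed for Theorem \ref{thm}. We first remove the tracker; gradient convergence of this kind is classical for ordinary gradient methods \cite{bertsekas}. For convergence of the whole sequence of iterates we use the following result of Absil, Mahony and Andrews \cite[Theorem 3.2]{absil}. Let $\phi$ be real analytic on $\R^n$, let $(z^t)$ be bounded, and let $\sigma>0$. Suppose that for all large $t$,
\[
\phi(z^t)-\phi(z^{t+1})\ge\sigma\|\nabla\phi(z^t)\|\,\|z^{t+1}-z^t\|,
\]
and $\phi(z^{t+1})=\phi(z^t)$ only if $z^{t+1}=z^t$. Then $(z^t)$ converges.

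\begin{corollary}\label{c1}
In both cases of Theorem \ref{thm}, $\E_t\to0$. If $\psi$ is real analytic, as the logistic function, $\tanh$ and $\arctan$ are, then $(\W^t,\K^t)$ converges to a single critical point.
\end{corollary}

\begin{proof}
Put $z^t=(\W^t,\K^t)$, $g_t=\|\nabla\F(z^t)\|$ and $\ell_t=\|z^{t+1}-z^t\|=\eta_t\sqrt{D_t}$. The second derivatives of $\F$ are polynomials in $\K$, the data and values of $\psi,\psi',\psi''$. Hence $\nabla\F$ is $M$-Lipschitz on $\B$ for some $M$, and
\[
g_t\le\sqrt{D_t}+M\ell_t\le(1+M\eta_0)\sqrt{D_t}.
\]
By \eqref{eq:D}, there is $\sigma>0$ such that
\begin{equation}\label{eq:strong}
\F_t-\F_{t+1}\ge\sigma(g_t\ell_t+\ell_t^2)\qquad(t\ge s).
\end{equation}
The differences $|g_{t+1}^2-g_t^2|\le2Mg_t\ell_t+M^2\ell_t^2$ are therefore summable, so $g_t$ converges. Since $g_t\le\E_t\le\sqrt2\,g_t$ and $\sum_t\eta_t=\infty$, inequality \eqref{eq:sum} forces $\E_t\to0$. If $\psi$ is analytic, \eqref{eq:strong} verifies the hypotheses of the quoted result.
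\end{proof}

\begin{remark}
The text of \cite{liu} describes a tracker that keeps the best iterate, and the rates there are derived for a running minimum. Its pseudocode instead stores an iterate whenever $\E_{t+1}\le\E_t$. By Corollary \ref{c1} this test succeeds infinitely often, so the gradient at the stored pair tends to zero under that rule too. We claim the rates for the best iterate only.
\end{remark}

For the diminishing learning rate, the iterates need not be assumed bounded.

\begin{corollary}
Under Assumption \ref{a1} alone, $\eta_t=1/(t+1)$ gives $(\E_T^*)^2=O(1/\log T)$.
\end{corollary}

\begin{proof}
Write $a_i=\psi(\W^tx_i)$ and $r_i=a_{i+1}-\K^ta_i$. Then $\K^{t+1}$ is the average of the matrices $\K^t+\eta_tr_ia_i^\top$. Once $\eta_tmh^2\le1$, each of them has squared norm at most
\[
\|\K^t\|^2+\eta_t\big(2\langle\K^ta_i,r_i\rangle+\|r_i\|^2\big)
\le\|\K^t\|^2+\eta_t\|a_{i+1}\|^2 .
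\]
Thus $\|\K^{t+1}\|^2\le\|\K^t\|^2+\eta_tmh^2$, and $\|\K^t\|^2=O(\log t)$. The constants $L_\K,L_\W$ do not involve $U_\W$, so Lemma \ref{l2} applies to the two steps adjacent to iterate $t$ with $L=O(\log t)$. As $\eta_{t-1}\log t\to0$, inequality \eqref{eq:key} holds with $\delta=1$ for all $t$ from some index $s$ on. Hence \eqref{eq:sum} holds with $\Phi_s$ in place of $R$.
\end{proof}

\section{Examples}

Our $L_\K$ agrees with that of \cite{liu}, where the lemmas are written for $m=d$. Our $L_\W$ differs from the value printed there,
\[
\widetilde L_\W=\sqrt{2d}\,U_\K L_\Psi\,\frac1N\sum_{i=1}^N\|x_i\|\Delta_i ,
\]
in which $L_\Psi$ depends only on $\psi$ and $\Delta_i^2=(1+dU_\K^2)\|x_i\|^2+\|x_{i+1}\|^2$. The gradient formula behind this value omits the derivative of $\psi(\W x_{i+1})$. The first example shows that the convergence statement is false with $\widetilde L_\W$, even on an open set of initial points.

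\begin{example}
Let $d=m=1$, $\psi=\tanh$ and $f(x)=3-x$, with data $(x_1,x_2,x_3)=(3,0,3)$. Then
\[
\F=\tfrac14(1+\K^2)\tanh^2(3\W).
\]
Take $\eta=1/2$. Since $L_\K=1$ and $\widetilde L_\W\to0$ as $U_\K\to0$, we can fix $U_\K\in(0,0.1]$ with $\eta<\min(2/\widetilde L_\W,2/L_\K)$. Put $u_t=3\W^t$ and $p(u)=\tanh u-\tanh^3u$. The iteration is
\[
\K^{t+1}=\big(1-\tfrac14\tanh^2u_t\big)\K^t,\qquad
u_{t+1}=u_t-\lambda_tp(u_t),
\]
where $\lambda_t=\frac94(1+(\K^{t+1})^2)$. If $|\K^0|\le U_\K$, then $|\K^t|\le U_\K$ and $2.25\le\lambda_t\le2.28$ for all $t$.

On $I=[0.1,0.4]$ we have $p'>0.48$, while $p(0.1)>0.098$ and $p(0.4)<0.33$. So $u\mapsto\lambda_tp(u)-u$ is increasing on $I$ and maps $I$ into itself. As $p$ is odd, $|u_0|\in I$ implies $|u_t|\in I$ for all $t$. Both assumptions then hold, yet $\E_t\ge\frac32p(0.1)>0.14$ for every $t$.
\end{example}

The second example explains why we chose $h$ with $|\psi|<h$ in order to include the endpoint of the step-size range.

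\begin{example}
Let $d=m=1$ and $\psi\equiv1$, so that $\F=\frac12(1-\K)^2$. The non-strict bound $h=1$ would give $L_\K=1$, which is a block constant. At $\eta=2$, however, $\K^{t+1}=2-\K^t$ and $\E_t=|1-\K^0|$ for all $t$. For an arbitrary block constant $L$, the range $\eta<2/L$ in Theorem \ref{thm} therefore cannot be enlarged.
\end{example}

\section{Conclusion}

Both convergence rates for alternating Koopman operator learning follow from inequality \eqref{eq:key}, which pairs the step arriving at an iterate with the step leaving it. The only property of the loss that requires calculation is a bound on its second derivative along a line within one block. The result holds for every valid block constant, and in particular for the explicit one in Lemma \ref{l1}.

\end{document}
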